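\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\rpr}{r_{\parallel}}
\newcommand{\rpp}{r_{\perp}}
\newcommand{\Bpr}{\mathcal{B}_{\parallel}}
\newcommand{\Bpp}{\mathcal{B}_{\perp}}
\newcommand{\Lpr}{L_{\parallel}}
\newcommand{\Lpp}{L_{\perp}}
\newcommand{\Mpr}{M_{\parallel}}
\DeclareMathOperator{\diag}{diag}

\title{\bf An Elementary Proof of the Bounds of Validity for Lyapunov--Schmidt Reduction in Hopfield and Firing Rate Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

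\begin{document}
\maketitle

\begin{abstract}
Lyapunov--Schmidt reduction describes the equilibria of a nonlinear system near a bifurcation point by a smaller set of equations. For finite Hopfield and firing rate networks with smooth activations, Gupta, Banavar and Bizyaeva showed that the reduction at a singular equilibrium is valid on a product of two Euclidean balls whenever their radii satisfy an explicit inequality. In this article we prove their result, with the same constants, from elementary calculus. We observe that in singular-vector coordinates the inequality makes the equation to be solved strongly monotone. A minimizer of the residual is then a solution, and one further estimate gives both uniqueness and smoothness. The proof uses no mapping degree, no fixed-point theorem, and no form of the implicit or inverse function theorem. A second monotonicity argument treats unbiased $\tanh$ opinion dynamics on connected, undirected, unweighted regular graphs. There, for parameters in an explicit interval, the reduction holds with no restriction on the transverse radius.
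\end{abstract}

\section{Introduction}

New equilibria of a nonlinear system can appear when a change of parameter makes its Jacobian singular. In networks these equilibria may encode stored memories \cite{hopfield} or collective decisions \cite{bfl}. Lyapunov--Schmidt reduction finds them by solving for the coordinates transverse to the kernel of the Jacobian and studying the equations that remain \cite[Ch.~VII]{gs}. To use the reduced equations at a given distance from the singular point, one must know how far this elimination extends.

Gupta, Banavar and Bizyaeva gave explicit radii for Hopfield and firing rate networks \cite[Theorems 4.3 and 4.6]{gbb25}. These two theorems are the subject of this paper. Their proofs specialize a general bound from \cite{gbb24}, which is in turn an application of a quantitative implicit function theorem of Jindal, Chatterjee and Banavar \cite[Corollary 3.8]{jcb}. The estimates behind that theorem go back to Holtzman \cite{holtzman}. In \cite{jcb}, existence and uniqueness come from the mapping degree, and regularity comes from the classical implicit function theorem. The later second-order bounds of \cite{gbb26} also rest on \cite{jcb}.

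The simplest existing route that we know of avoids the degree. It rewrites the equation as a fixed-point problem, checks that a Newton-like map contracts a closed ball into itself, and applies Banach's theorem; see \cite[Theorem 1.1]{ht} for a recent quantitative statement. The classical implicit function theorem, applied at each solution, then gives smoothness. Another classical route, due to Wa\.zewski \cite{wazewski}, passes through an auxiliary differential equation.

Our proof needs none of these tools. The reduction in \cite{gbb25} is written in left and right singular vectors, so the linear part of the equation is a \emph{positive} diagonal matrix, even for a directed or signed network. The proofs just described use only the norm of its inverse. Using its sign as well, we obtain the solution by minimizing the residual over a closed ball.

The ingredients are classical. Minimizing a residual is the device in Spivak's proof of the inverse function theorem \cite[Theorem 2-11]{spivak}. Strong monotonicity and outward-pointing boundary conditions are standard in the theory of nonlinear equations \cite{minty}, \cite[Chs.~5--6]{or}. Our contribution is to notice that the inequality of \cite{gbb25} supplies both conditions, so that minimization proves the result with no loss in the constants.

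Section~\ref{sec:background} fixes notation and defines the constants. Section~\ref{sec:general} proves the bound for a general finite-dimensional $C^1$ system, and recovers the bounds of \cite{gbb26} for $C^2$ systems from the same lemma. Section~\ref{sec:results} obtains the two network theorems by substitution. Section~\ref{sec:consensus} treats the consensus example, and Section~\ref{sec:discussion} compares the proof with the earlier ones. Theorem numbers in \cite{gbb25} refer to its current arXiv version.

\section{Background}\label{sec:background}

\subsection{Notations and Preliminaries}

Vectors carry the Euclidean inner product and norm, and matrices carry the induced (spectral) norm. The open ball with centre $y$ and radius $r$ is $\mathcal{B}(y,r)$. If $U$ has orthonormal columns, then it preserves lengths, so multiplying a matrix by $U$ on the left or by $U^\top$ on the right does not change its norm.

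Let $f:\mathcal{B}\to\R^N$ be $C^1$ on a ball $\mathcal{B}\subset\R^N$, and suppose that $\ip{h}{Df(y)h}\ge\mu\norm{h}^2$ for all $y\in\mathcal{B}$ and $h\in\R^N$, where $\mu>0$. Integrating along the segment from $y'$ to $y$ shows that $f$ is \emph{strongly monotone}:
\begin{equation}\label{eq:monotone}
\ip{f(y)-f(y')}{y-y'}\ge\mu\norm{y-y'}^2\qquad(y,y'\in\mathcal{B}).
\end{equation}

\subsection{Lyapunov--Schmidt Reduction}\label{subsec:LS}

Consider $\dot x=\Phi(x,p)$, where $\Phi$ is of class $C^\nu$, $1\le\nu\le\infty$, on an open subset of $\R^n\times\R^m$. Suppose that $\Phi(x^\star,p^\star)=0$ and that the kernel of $J^\star:=D_x\Phi(x^\star,p^\star)$ has dimension $q$, with $0<q<n$. (If $q=n$, there is nothing to eliminate.) Write the reduced singular value decomposition as
\[
J^\star=W\Sigma\Vbar^\top,
\]
where $W,\Vbar\in\R^{n\times(n-q)}$ have orthonormal columns and $\Sigma$ is diagonal with positive diagonal entries. Let $\sigma$ be the least of these entries, that is, the smallest nonzero singular value of $J^\star$. Let the columns of $V$ be an orthonormal basis of $\ker J^\star$. Put
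\[
P:=WW^\top,\qquad Q:=\Vbar\,\Vbar^\top,\qquad \Gamma(\alpha,\beta):=V\alpha+\Vbar\beta,
\]
and write $x^\star=\Gamma(\alpha_0,\beta_0)$, $z=(\alpha,p)$ and $z_0=(\alpha_0,p^\star)$.

The equilibrium condition $\Phi=0$ splits into $(I-P)\Phi=0$ and the \emph{range equation}
\begin{equation}\label{eq:range}
F(z,\beta):=W^\top\Phi\bigl(\Gamma(\alpha,\beta),p\bigr)=0.
\end{equation}
Given $\rpr,\rpp>0$, set $\Bpr:=\mathcal{B}(z_0,\rpr)$ and $\Bpp:=\mathcal{B}(\beta_0,\rpp)$. We consider only radii for which $F$ is defined on $\Bpr\times\Bpp$; for the network models this is no restriction.

We call the reduction \emph{valid on $\Bpr\times\Bpp$} if, for every $z\in\Bpr$, equation \eqref{eq:range} has exactly one solution $\beta=\varphi(z)$ in $\Bpp$, and $\varphi$ is $C^\nu$. The equilibria in this region then correspond one-to-one to the solutions of the reduced equation $(I-P)\Phi(\Gamma(\alpha,\varphi(z)),p)=0$. The theorems of \cite{gbb25} assert the existence of a smooth $\varphi:\Bpr\to\Bpp$ solving \eqref{eq:range}, so validity includes their conclusion.\footnote{An earlier version of \cite{gbb25} prints \eqref{eq:range} without the factor $W^\top$, which the current version restores. The factor is necessary. For $\Phi=(-x_1+p\tanh x_1,\,-x_2)$ at $(x^\star,p^\star)=(0,1)$, the hypotheses hold for all radii, but no choice of $x_2$ makes the first component vanish identically.}

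\subsection{Constants in the Bounds}

Let $E_x(x,p):=D_x\Phi(x,p)-J^\star$ and $E_p(x,p):=D_p\Phi(x,p)-D_p\Phi(x^\star,p^\star)$. We write $\sup_\parallel$ for a supremum over the points $(x,p)=(\Gamma(\alpha,\beta_0),p)$ with $z\in\Bpr$. We write $\sup_\perp$ for a supremum over the points $(x,p)=(\Gamma(\alpha,\beta),p)$ with $(z,\beta)\in\Bpr\times\Bpp$. The constants of \cite{gbb25} are $M_\perp=1/\sigma$ and
\begin{equation}\label{eq:constants}
\Mpr:=\norm{PD_p\Phi(x^\star,p^\star)},\qquad
\Lpr:=\sup\nolimits_\parallel\norm{P\begin{bmatrix}E_xV&E_p\end{bmatrix}},\qquad
\Lpp:=\sup\nolimits_\perp\norm{PE_xQ}.
\end{equation}
Since $W$ and $\Vbar$ have orthonormal columns, these values are unchanged when $P$ is replaced by $W^\top$ and $Q$ by $\Vbar$.

\section{General LS Bounds}\label{sec:general}

The following lemma contains all of the analysis. Its statement follows from classical theory, but we prove it directly, using only differentiation and the fact that a continuous function on a compact set has a minimum.

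\begin{lemma}\label{lem:main}
Let $F:\Bpr\times\Bpp\to\R^{n-q}$ be $C^\nu$, $1\le\nu\le\infty$. Suppose that there are $\mu>0$ and $\rho\in(0,\rpp)$ such that, for every $z\in\Bpr$,
\begin{align}
\ip{h}{D_\beta F(z,\beta)h}&\ge\mu\norm{h}^2&&\text{for all }\beta\in\Bpp,\ h\in\R^{n-q},\label{eq:positive}\\
\ip{F(z,\beta)}{\beta-\beta_0}&>0&&\text{whenever }\norm{\beta-\beta_0}=\rho.\label{eq:outward}
\end{align}
Then each $F(z,\cdot)$ has exactly one zero $\varphi(z)$ in $\Bpp$, and $\varphi$ is $C^\nu$.
\end{lemma}

\begin{proof}
\emph{Existence.} Fix $z$. Let $\beta$ minimize $\norm{F(z,\cdot)}$ on the closed ball of radius $\rho$ about $\beta_0$, and put $e:=F(z,\beta)$. For small $t>0$ the point $\beta-te$ lies in that ball: this is clear if $\beta$ is interior, and follows from \eqref{eq:outward} otherwise. Minimality and \eqref{eq:positive} give
\[
0\le\frac{d}{dt}\Big|_{t=0}\norm{F(z,\beta-te)}^2=-2\ip{e}{D_\beta F(z,\beta)e}\le-2\mu\norm{e}^2 .
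\]
Hence $e=0$, and we set $\varphi(z):=\beta$.

\emph{Uniqueness.} By \eqref{eq:monotone} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:residual}
\mu\norm{\beta-\varphi(z)}\le\norm{F(z,\beta)}\qquad\text{for all }(z,\beta)\in\Bpr\times\Bpp ,
\end{equation}
so there is no other zero.

\emph{Smoothness.} By \eqref{eq:positive} the square matrix $D_\beta F$ is invertible. Let $G(z)$ be the value of $-(D_\beta F)^{-1}D_zF$ at $(z,\varphi(z))$. Then $F(z+h,\varphi(z)+G(z)h)=o(\norm{h})$ as $h\to0$, because the linear terms cancel. Applying \eqref{eq:residual} at this point gives
\[
\varphi(z+h)=\varphi(z)+G(z)h+o(\norm{h}).
\]
Thus $\varphi$ is differentiable, hence continuous, and $D\varphi=G$. If $\varphi$ is $C^j$ with $0\le j<\nu$, then so is $G$, and therefore $\varphi$ is $C^{j+1}$.
\end{proof}

We can now prove the general bound \cite[Theorem 3.3]{gbb25}.

\begin{theorem}\label{thm:general}
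In the setting of Section~\ref{subsec:LS}, the reduction is valid on $\Bpr\times\Bpp$ whenever
\begin{equation}\label{eq:bound}
\Lpr\rpr+\Lpp\rpp<\sigma\rpp-\Mpr\rpr .
\end{equation}
\end{theorem}

\begin{proof}
Put $\mu:=\sigma-\Lpp$ and $\eta:=(\Mpr+\Lpr)\rpr\ge0$. Then \eqref{eq:bound} reads $\eta<\mu\rpp$, so $\mu>0$ and we may choose $\rho$ with $\eta/\mu<\rho<\rpp$. Since $W^\top J^\star\Vbar=\Sigma$ and $J^\star V=0$, the chain rule gives
\begin{equation}\label{eq:derivatives}
D_\beta F=\Sigma+W^\top E_x\Vbar,\qquad
D_zF=W^\top\begin{bmatrix}0&D_p\Phi(x^\star,p^\star)\end{bmatrix}+W^\top\begin{bmatrix}E_xV&E_p\end{bmatrix}.
\end{equation}
The first identity yields \eqref{eq:positive}, because $\ip{h}{\Sigma h}\ge\sigma\norm{h}^2$. The second yields $\norm{D_zF(z,\beta_0)}\le\Mpr+\Lpr$ on $\Bpr$, and so $\norm{F(z,\beta_0)}\le\eta$, because $F(z_0,\beta_0)=0$. For $\norm{\beta-\beta_0}=\rho$, inequality \eqref{eq:monotone} now gives
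\[
\ip{F(z,\beta)}{\beta-\beta_0}\ge\mu\rho^2+\ip{F(z,\beta_0)}{\beta-\beta_0}\ge\mu\rho^2-\eta\rho>0 .
\]
This is \eqref{eq:outward}, and Lemma~\ref{lem:main} applies.
\end{proof}

\begin{remark}\label{rem:factor}
The usual minimization argument, as in \cite{spivak}, keeps the minimizer off the boundary by showing that the residual is larger there than at the centre. Here that would require $\mu\rho-\eta>\eta$, and would prove the theorem only when $2\eta<\mu\rpp$. Positivity of $\Sigma$ removes this factor of two. The direction $-F$ both lowers the residual and points into the ball, so a minimizer on the boundary is as good as an interior one.
\end{remark}

Lemma~\ref{lem:main} also gives the second-order bounds of \cite[Theorem 3.1]{gbb26}. They are not needed in the later sections.

\begin{corollary}\label{cor:second}
In the setting of Section~\ref{subsec:LS}, let $\nu\ge2$. Let $K_{zz}$, $K_{z\beta}$, $K_{\beta\beta}$ bound the norms of the bilinear maps $D_z^2F$, $D_zD_\beta F$, $D_\beta^2F$ on $\Bpr\times\Bpp$. The reduction is valid on $\Bpr\times\Bpp$ if
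\[
K_{z\beta}\rpr+K_{\beta\beta}\rpp<\sigma
\quad\text{and}\quad
\tfrac12K_{zz}\rpr^2+K_{z\beta}\rpr\rpp+\tfrac12K_{\beta\beta}\rpp^2<\sigma\rpp-\Mpr\rpr .
\]
\end{corollary}

\begin{proof}
We have $\norm{D_\beta F(z,\beta)-\Sigma}\le K_{z\beta}\rpr+K_{\beta\beta}\norm{\beta-\beta_0}$, so the first condition gives \eqref{eq:positive}. Taylor's formula gives $\norm{F(z,\beta_0)}\le\Mpr\rpr+\frac12K_{zz}\rpr^2$. Integrating $D_\beta F$ from $\beta_0$ to a point $\beta$ at distance $\rho$, we obtain
\[
\rho^{-1}\ip{F(z,\beta)}{\beta-\beta_0}\ge(\sigma-K_{z\beta}\rpr)\rho-\tfrac12K_{\beta\beta}\rho^2-\Mpr\rpr-\tfrac12K_{zz}\rpr^2 .
\]
By the second condition, the right side is positive for $\rho<\rpp$ close enough to $\rpp$. This gives \eqref{eq:outward}.
\end{proof}

\section{Main Results: Network Bounds}\label{sec:results}

The Hopfield and firing rate models are, respectively,
\begin{align}
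\dot x&=-Cx+pAS(x)+b,\label{eq:hopfield}\\
\dot x&=-Cx+S(pAx+b).\label{eq:firing}
\end{align}
Here $x,b\in\R^n$, $p\in\R$, $A\in\R^{n\times n}$, and $C$ is a positive diagonal matrix. The activation $S(y)=(S_1(y_1),\dots,S_n(y_n))^\top$ is $C^\nu$, $1\le\nu\le\infty$, with Jacobian $DS$. For each model, $\Phi$ denotes its right-hand side, and $J^\star,\sigma,V,P,Q$ are formed as in Section~\ref{subsec:LS}.

\begin{assumption}\label{asmp}
The point $(x^\star,p^\star)$ is an equilibrium, $p^\star>0$, and $0<\dim\ker J^\star<n$.
\end{assumption}

In \cite{gbb25} the nonzero eigenvalues of $J^\star$ are also assumed to lie off the imaginary axis. We do not need this.

\subsection{Hopfield models}

\begin{theorem}[{\cite[Theorem 4.3]{gbb25}}]\label{thm:hopfield}
Let \eqref{eq:hopfield} satisfy Assumption~\ref{asmp}. Put $\Delta:=pDS(x)-p^\star DS(x^\star)$ and
\[
\Lpr=\sup\nolimits_\parallel\norm{PA\begin{bmatrix}\Delta V&S(x)-S(x^\star)\end{bmatrix}},\qquad
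\Lpp=\sup\nolimits_\perp\norm{PA\Delta Q}.
\]
The reduction is valid on $\Bpr\times\Bpp$ for all $\rpr,\rpp>0$ with
\[
\Lpr\rpr+\Lpp\rpp<\sigma\rpp-\frac{1}{|p^\star|}\norm{P(Cx^\star-b)}\rpr .
\]
\end{theorem}

\begin{proof}
Here $D_x\Phi=-C+pA\,DS(x)$ and $D_p\Phi=AS(x)$, so $E_x=A\Delta$ and $E_p=A(S(x)-S(x^\star))$. At the equilibrium, $AS(x^\star)=(Cx^\star-b)/p^\star$. By \eqref{eq:constants} the stated inequality is \eqref{eq:bound}, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Firing Rate models}

\begin{theorem}[{\cite[Theorem 4.6]{gbb25}}]\label{thm:firing}
Let \eqref{eq:firing} satisfy Assumption~\ref{asmp}. Put
\begin{align*}
\Delta_x&:=pDS(pAx+b)-p^\star DS(p^\star Ax^\star+b),&
\Lpr&=\sup\nolimits_\parallel\norm{P\begin{bmatrix}\Delta_xAV&\Delta_p\end{bmatrix}},\\
\Delta_p&:=DS(pAx+b)Ax-DS(p^\star Ax^\star+b)Ax^\star,&
\Lpp&=\sup\nolimits_\perp\norm{P\Delta_xAQ}.
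\end{align*}
The reduction is valid on $\Bpr\times\Bpp$ for all $\rpr,\rpp>0$ with
\[
\Lpr\rpr+\Lpp\rpp<\sigma\rpp-\norm{P\,DS(p^\star Ax^\star+b)Ax^\star}\rpr .
\]
\end{theorem}

\begin{proof}
Here $D_x\Phi=-C+pDS(pAx+b)A$ and $D_p\Phi=DS(pAx+b)Ax$, so $E_x=\Delta_xA$ and $E_p=\Delta_p$. The stated inequality is again \eqref{eq:bound}.
\end{proof}

\section{Application to Consensus Bifurcations}\label{sec:consensus}

The nonlinear opinion dynamics (NOD) example of \cite{gbb25} takes $C=dI$ with $d>0$, $b=0$, $S=\tanh$ and $p=u$. The matrix $A$ is the adjacency matrix of a connected, undirected, simple $k$-regular graph on $n\ge2$ vertices, with unit weights. Let $k=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be its eigenvalues, and put $\lambda':=\max\{|\lambda_2|,|\lambda_n|\}>0$.

At $(x^\star,u^\star)=(0,d/k)$ both models have $J^\star=\frac dk(A-kI)$, whose kernel is spanned by the all-ones vector $\mathbf 1$. Hence $P=Q=I-\frac1n\mathbf 1\mathbf 1^\top$, this projection commutes with $A$, and $\beta_0=0$. In this example monotonicity is available from the activation itself, so no supremum has to be estimated.

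\subsection{Hopfield-structured NOD}

For $\dot x=-dx+uA\tanh(x)$, the range equation is equivalent to
\begin{equation}\label{eq:nod}
d\,Qx=uAQ\tanh(x).
\end{equation}

\begin{lemma}\label{lem:nod}
If $u\lambda_i\le d$ for all $i\ge2$, then \eqref{eq:nod} holds if and only if $Qx=0$.
\end{lemma}

\begin{proof}
If $Qx=0$, both sides vanish. Conversely, assume \eqref{eq:nod} and put $s:=\tanh(x)$. Since $Qs\perp\mathbf 1$, we have $d\ip{Qs}{Qx}=\ip{Qs}{uAQs}\le d\norm{Qs}^2$. Therefore
\[
0\ge\ip{Qs}{Q(x-s)}=\frac1n\sum_{i<j}(s_i-s_j)\bigl((x_i-s_i)-(x_j-s_j)\bigr).
\]
Both $\tanh t$ and $t-\tanh t$ are strictly increasing, so each summand is nonnegative and vanishes only when $x_i=x_j$. Thus $Qx=0$.
\end{proof}

The last step is Chebyshev's sum inequality. The role of $\lambda_2$ as a threshold for \emph{equilibria} of cooperative networks is known from Fontan and Altafini \cite{fa} and Couthures et al.\ \cite[Theorem 3]{couthures}. Lemma~\ref{lem:nod} covers all solutions of the range equation, as the reduction requires.

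\begin{theorem}\label{thm:nod}
For the Hopfield-structured model above, the reduction at $(0,d/k)$ is valid on $\Bpr\times\Bpp$, with $\varphi\equiv0$, whenever
\begin{equation}\label{eq:nod-radii}
0<\rpr<\frac{d(k-\lambda_2)}{k\lambda'}\qquad\text{and}\qquad\rpp>0 .
\end{equation}
\end{theorem}

\begin{proof}
For $|u-d/k|<\rpr$ and $i\ge2$ we have $u\lambda_i\le\frac dk\lambda_2+\rpr\lambda'<d$. By Lemma~\ref{lem:nod}, the only solution of the range equation is $\beta=0$, for every $\alpha$.
\end{proof}

The radii \eqref{eq:nod-radii} were stated in an earlier version of \cite{gbb25}, using the evaluation $\Lpp=\rpr\lambda'$. That evaluation fails in general: for $n=2$, the points with $\alpha=0$ and $u=d$ already give $\Lpp\ge d\tanh^2(\rpp/\sqrt2)$, however small $\rpr$ is. The current version \cite[Theorem 5.1]{gbb25} instead imposes a condition that couples the two radii and implies \eqref{eq:nod-radii}. Theorem~\ref{thm:nod} therefore gives both sets of radii.

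\subsection{Firing-Rate-structured NOD}

\begin{corollary}
On the same graphs, Theorem~\ref{thm:nod} also holds for $\dot x=-dx+\tanh(uAx)$.
\end{corollary}

\begin{proof}
With $w:=uAx$, the range equation reads $d\,Qx=Q\tanh(w)$. If $Qx=0$, then $Qw=0$ and both sides vanish. Conversely, multiplying the equation by $uA$ shows that $w$ solves \eqref{eq:nod}. Lemma~\ref{lem:nod} gives $Qw=0$, and so $d\,Qx=Q\tanh(w)=0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of the network bounds consists of Lemma~\ref{lem:main}, the derivative formulas \eqref{eq:derivatives}, and one substitution for each model. The earlier routes need the same formulas and substitutions, so the difference lies in the lemma. Where those routes call on the mapping degree or Banach's theorem, the lemma takes one derivative at a minimum. Where they call on the classical implicit function theorem, it inserts the tangent approximation into \eqref{eq:residual}, the estimate that already gave uniqueness.

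The radii in Theorems~\ref{thm:general}--\ref{thm:firing} are exactly those of \cite{gbb25}. The argument uses finite dimension and the Euclidean norm, which is the setting of that paper. For other norms, or in Banach spaces, the contraction argument remains the more general one.

\end{document}
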